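\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\MSG}{\textit{MESSAGE}$^{\,p}$}

\title{\textbf{Recursive Optimization of Mean-Semideviation Risk:\\
A Short Convergence Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Kalogerias and Powell
for the \MSG{} algorithm, a three-level stochastic subgradient method for
convex mean-semideviation problems. The proof rests on one inequality.
Once correctly normalized, the expected search direction is an approximate
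subgradient of the objective, and its defect is at most the error in the
running estimate of the mean cost. From this we obtain:
\begin{itemize}
\item Pathwise convergence to an optimal solution, for every order $p\ge1$
and under the original stepsize conditions. The differentiability and
smoothness hypotheses of the original analysis are not needed.
\item The original rates for convex and for strongly convex objectives.
In the convex case with $p>1$, the best bound improves from
$\mathcal{O}(n^{-1/8})$ to $\mathcal{O}(n^{-1/6})$.
\end{itemize}
The only probabilistic limit theorem we use is the convergence of
nonnegative supermartingales.
\end{abstract}

\noindent\textbf{Keywords.} Risk-Averse Optimization, Mean-Semideviation,
Compositional Optimization, Approximate Subgradients, Almost Sure Convergence.

\section{Introduction}

Mean-semideviation models penalize a random cost for exceeding its own
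expectation, and are among the standard models of risk-averse optimization
\cite{OR99,RS06}. Their objectives contain nested expectations, so one sample
does not in general give an unbiased subgradient. A remedy going back to
Ermoliev \cite{Erm76} is to track the inner expectations by running averages.
This approach was analyzed for two levels in \cite{WFL17}, and for any number
of levels in \cite{YWF19}, assuming smooth outer functions.

Kalogerias and Powell \cite{KP18} introduced a general class of
mean-semideviation risk measures, together with the \MSG{} algorithm for
minimizing them. Their main convergence theorem \cite[Theorem 3]{KP18} states
that the iterates converge almost surely to an optimal solution. Three rate
bounds accompany it \cite[Theorems 4--6]{KP18}. The present paper contributes
the following.
\begin{enumerate}
\item We prove the convergence theorem from three short lemmas and under
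fewer hypotheses (Theorem \ref{thm:path}). The objective is never
differentiated, and no coupled supermartingale lemma is used.
\item We recover all three rate bounds from the same lemmas and one scalar
induction (Theorem \ref{thm:rate}).
\end{enumerate}

\subsection{Approximate Subgradients in Place of Gradient Bias}

The proof in \cite{KP18} compares the expected search direction with the
gradient of the objective. It must therefore show that this gradient exists,
compute it, and bound the change in direction caused by a wrong estimate of
the mean cost. The last step needs a smoothness condition, matched to the
integrability of the subgradients.

A subgradient method, however, only needs its direction to be the slope of an
affine minorant that is nearly tight at the current point. We show that
\emph{any} estimate of the mean gives such a slope, because the normalized
direction averages subgradients of the cost with \emph{nonnegative} weights.
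The gap at the current point is at most the estimation error, even when the
slope is far from every true subgradient.

\medskip
\noindent\textbf{\textit{Relation to the Literature:}}
We know of no proof of the theorem other than that of \cite{KP18}, which
follows \cite{WFL17,YWF19}. A zeroth-order variant is treated in \cite{KP19}
through a differentiable surrogate. Nonsmooth mean-semideviation problems are
solved by different algorithms in \cite{GRZ20,ZGR23,ZL20,JLZ24}, with better
complexity in the last two.

The ingredients of our argument have precedents. Directions that satisfy the
subgradient inequality up to an error are Ermoliev's stochastic
quasigradients, and the last step of our convergence proof is the usual
quasi-Fej\'er argument from that theory \cite{Erm76,Erm88}. Closest to Lemma
\ref{lem:sub} are the works of Zhang and Lan \cite{ZL20} and of Hu, Zhu and
Yang \cite{HZY23}, where monotonicity and (weak) convexity of an outer function
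replace its smoothness. Here the outer root is concave, and the deviation
decreases as the estimated mean grows, so we work with the risk measure as a
whole. Our weights have the form found in the dual representation of the
mean-upper-semideviation \cite{RS06}. For that measure, the bound that makes
them nonnegative also appears in \cite[Lemma 2]{JLZ24}. The computation in
Lemma \ref{lem:track} is that of \cite[Lemma 2]{WFL17}, used as in
\cite{KP18}. The supermartingale normalization is due to Robbins and Siegmund
\cite{RS71}, and Lemma \ref{lem:chung} is a form of Chung's lemma
\cite{Chu54}. All of these steps are proved below. Our contribution is Lemma
\ref{lem:sub}, for arbitrary regularizers and orders, and the shorter analysis
of the unmodified algorithm that it permits.

\subsection*{\textit{Organization of the Paper}}

Section \ref{sec:setting} states the problem and the assumptions, and Section
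\ref{sec:models} proves the key inequality. Section \ref{sec:alg} proves
pathwise convergence, states the rates, and compares our argument with that of
\cite{KP18}. After the conclusion in Section \ref{sec:conc}, the rates are
proved in Section \ref{sec:app} (Appendix).

\subsection*{\textit{Notation \& Definitions}}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the
$\mathcal{L}_p$ norm of a random variable, and $\Pi_{\X}$ for the Euclidean
projection onto $\X$. Every zeroth power equals one. Relations between random
variables hold almost surely. The letter $K$ denotes a finite constant that
may change from line to line. Unless stated otherwise, it depends only on the
problem data and the initial values.

\section{Problem Setting \& Preliminaries}\label{sec:setting}

Let $\X\subseteq\mathbb{R}^N$ be nonempty, closed and convex, and let $W$ be a
random vector. The cost $F(x,w)$ is real-valued, convex in
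$x\in\mathbb{R}^N$ and Borel in $w$. Let $g(x,w)$ be a jointly Borel selection
of its subdifferential in $x$. We abbreviate $F_x=F(x,W)$ and $g_x=g(x,W)$.

A \emph{risk regularizer} \cite{KP18} is a convex, nondecreasing,
$1$-Lipschitz function $\R:\mathbb{R}\to[0,\infty)$. Fix one, and fix any
selection $\R'$ of its subdifferential, so that $0\le\R'\le1$. For
$p\in[1,\infty)$ and $c\in[0,1]$, the problem is
\begin{equation}\label{eq:prob}
\underset{x\in\X}{\text{minimize}}\quad
\phi(x)=S(x)+c\,\big\|\R(F_x-S(x))\big\|_p,
\qquad\text{where } S(x)=\E F_x .
\end{equation}
Its optimal value is $\phi_*$ and its solution set is $\X^*$. Let
$I\subseteq\mathbb{R}$ be a closed interval, possibly unbounded, such that
$F_x\in I$ almost surely for every $x\in\X$.

\begin{assumption}\label{as:main}
The set $\X^*$ is nonempty, and the following conditions hold.
\begin{description}
\item[C1] $\E\|g_x\|^2\le G^2<\infty$ for all $x\in\X$.
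\item[C2] $\operatorname{Var}F_x\le V<\infty$ for all $x\in\X$.
\item[C4] If $p>1$, then $I=[m_l,m_h]$ is bounded and
$\varepsilon:=\R(m_l-m_h)>0$. In this case we put $\mathcal{E}:=\R(m_h-m_l)$.
\end{description}
\end{assumption}

Assumption \ref{as:main} is in force throughout. The labels are those of
\cite[Assumption 5]{KP18}. We take \textbf{C1} in its weakest form and omit the
smoothness condition \textbf{C3}. Define
\[
\psi(t)=\R'(t)\,\R(t)^{p-1},\qquad D(x,y)=\E\big[\R(F_x-y)^p\big].
\]
The subgradient inequality gives
$|F_x-F_{x'}|\le(\|g_x\|+\|g_{x'}\|)\|x-x'\|$. Hence
$\E|F_x-F_{x'}|\le2G\|x-x'\|$ on $\X$, and \emph{$S$ is Lipschitz on $\X$}.
If $p>1$ and $y\in I$, then $F_x-y$ lies in $[m_l-m_h,m_h-m_l]$. On that
interval $\varepsilon\le\R\le\mathcal{E}$, $0\le\psi\le\mathcal{E}^{p-1}$, and
$\R^p$ is Lipschitz. Thus, for $p>1$, \emph{$D$ is Lipschitz on $\X\times I$,
with values in $[\varepsilon^p,\mathcal{E}^p]$}.

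\section{Approximate Subgradients of Mean-Semideviation Models}
\label{sec:models}

The algorithm keeps an estimate $y$ of $S(x)$ and an estimate $z$ of $D(x,y)$.
Its expected search direction will be
\[
h(x,y,z)=\E g_x+c\,z^{1/p-1}\,\E\big[\psi(F_x-y)\,(g_x-\E g_x)\big].
\]
We first study this vector when $z$ is exact and $y$ is not. Put
\[
\mu(x,y)=D(x,y)^{1/p-1}\,\E\,\psi(F_x-y),\qquad
\delta(x,y)=\big|\mu(x,y)-\mu(x,S(x))\big|\cdot\big|y-S(x)\big|.
\]

\begin{lem}[\textbf{Approximate Subgradient Inequality}]\label{lem:sub}
Let $x,x'\in\X$ and $y\in\mathbb{R}$, with $y\in I$ if $p>1$. Then
\begin{equation}\label{eq:sub}
\phi(x')\ge\phi(x)+\big\langle h(x,y,D(x,y)),\,x'-x\big\rangle-\delta(x,y),
\qquad\text{and}\qquad \delta(x,y)\le|y-S(x)|.
\end{equation}
Moreover, $\phi$ is convex and Lipschitz on $\X$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:sub}]
Write $e=y-S(x)$ and $\mu=\mu(x,y)$, and set
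\[
Z=F_x-y,\qquad H=\R(Z)^{p-1}\,\|\R(Z)\|_p^{1-p},\qquad U=H\,\R'(Z).
\]
The variable $H$ is nonnegative and has norm one in the space conjugate to
$\mathcal{L}_p$; for $p=1$ it equals one. Therefore $\mu=\E U\in[0,1]$. The same
holds for $\mu(x,S(x))$, which proves $\delta(x,y)\le|e|$. By H\"older's
inequality and the convexity of $\R$, every $Z'\in\mathcal{L}_p$ satisfies
\begin{equation}\label{eq:holder}
\|\R(Z')\|_p\ \ge\ \E[H\R(Z')]\ \ge\ \|\R(Z)\|_p+\E[U(Z'-Z)].
\end{equation}
Take $Z'=F_{x'}-S(x')$, so that $Z'-Z=(F_{x'}-F_x)-\E[F_{x'}-F_x]+e$. With the
weight $\zeta=1-c\mu+cU$, this gives
\[
\phi(x')\ \ge\ S(x)+c\,\|\R(Z)\|_p+c\mu e+\E[\zeta\,(F_{x'}-F_x)].
\]
\emph{The weight $\zeta$ is nonnegative}, because $c\mu\le1$ and $U\ge0$. So the
last term is at least $\langle\E[\zeta g_x],x'-x\rangle$, and
$\E[\zeta g_x]=h(x,y,D(x,y))$. Next, use \eqref{eq:holder} with $S(x)$ in place
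of $y$, and with $Z'=F_x-y$:
\[
\|\R(F_x-y)\|_p\ \ge\ \|\R(F_x-S(x))\|_p-\mu(x,S(x))\,e .
\]
The last two displays prove \eqref{eq:sub}.

Finally, $\delta(x,S(x))=0$. Thus $\phi$ has, at every $x\in\X$, an affine
minorant on $\X$ that is exact at $x$. The slopes $\E[\zeta g_x]$ are uniformly
bounded, since $0\le\zeta\le K$. Hence $\phi$ is convex and Lipschitz on $\X$.
\end{proof}

\section{The \texorpdfstring{\MSG}{MESSAGEp} Algorithm}\label{sec:alg}

Let $W_i^n$, for $i\in\{1,2\}$ and $n\ge1$, be independent copies of $W$. Fix
stepsizes $\alpha_n\ge0$ and $\beta_n,\gamma_n\in(0,1]$. Fix initial values
$x^0\in\X$, $y^0\in\mathbb{R}$ and $z^0>0$, with $y^0\in I$ if $p>1$. (Remark
\ref{rem:init} covers the one other initialization allowed in \cite{KP18}.)
With $F_i^n=F(x^n,W_i^{n+1})$ and $g_i^n=g(x^n,W_i^{n+1})$, the algorithm of
\cite{KP18} is
\begin{align*}
y^{n+1}&=(1-\beta_n)\,y^n+\beta_nF_1^n,\\
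z^{n+1}&=(1-\gamma_n)\,z^n+\gamma_n\R(F_2^n-y^n)^p,\\
x^{n+1}&=\Pi_{\X}(x^n-\alpha_nd^n),\qquad
d^n=g_2^n+c\,(z^n)^{1/p-1}\,\psi(F_2^n-y^n)\,(g_2^n-g_1^n).
\end{align*}
When $p=1$, the variables $z^n$ and $\gamma_n$ play no role. Let $\E_n$ denote
expectation given the samples $W_i^k$ with $k\le n$.

If $p>1$, induction gives $y^n\in I$ and $z^n\in J$, where
$J\subset(0,\infty)$ is the smallest interval containing $z^0$,
$\varepsilon^p$ and $\mathcal{E}^p$. On $J$ the function $z^{1/p-1}$ is bounded
and Lipschitz, so \emph{$h$ is Lipschitz in $z\in J$, uniformly over
$\X\times I$}. For every $p$ we then have $\|d^n\|\le K(\|g_1^n\|+\|g_2^n\|)$.
Independence, \textbf{C1} and nonexpansiveness of $\Pi_\X$ give
\begin{equation}\label{eq:basic}
\E_nd^n=h(x^n,y^n,z^n),\qquad \E_n\|d^n\|^2\le K,\qquad
\E\|x^{n+1}-x^n\|^2\le K\alpha_n^2 .
\end{equation}

\subsection{Pathwise Convergence}

Define the tracking errors $e_n=y^n-S(x^n)$ and $f_n=z^n-D(x^n,y^n)$. If
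$p=1$, set $f_n=0$ instead.

\begin{lem}[\textbf{Tracking Errors}]\label{lem:track}
For all $n\ge0$,
\begin{align*}
\E e_{n+1}^2&\le(1-\beta_n)\,\E e_n^2
  +K\big(\beta_n^2+\alpha_n^2/\beta_n\big),\\
\E f_{n+1}^2&\le(1-\gamma_n)\,\E f_n^2
  +K\big(\gamma_n^2+(\alpha_n^2+\beta_n^2)/\gamma_n\big).
\end{align*}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:track}]
Each error obeys a recursion $u_{n+1}=(1-b)u_n+b\xi-\theta$. Here $b$ is the
stepsize, $\xi$ is the new sample minus its conditional mean, and $\theta$ is
the increment of the tracked quantity. We have $\E_n\xi=0$, and $\E\xi^2\le K$
by \textbf{C2} or \textbf{C4}. The inequality
$(s-t)^2\le(1+b)s^2+(1+1/b)t^2$ therefore yields
\[
\E u_{n+1}^2\le(1+b)\big[(1-b)^2\,\E u_n^2+Kb^2\big]+\frac2b\,\E\theta^2
\le(1-b)\,\E u_n^2+2Kb^2+\frac2b\,\E\theta^2 .
\]
For $e_n$ we have $\theta=S(x^{n+1})-S(x^n)$, so $\E\theta^2\le K\alpha_n^2$ by
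\eqref{eq:basic}. For $f_n$ with $p>1$ we have
$\theta=D(x^{n+1},y^{n+1})-D(x^n,y^n)$ and
$|y^{n+1}-y^n|\le\beta_n(m_h-m_l)$, so $\E\theta^2\le K(\alpha_n^2+\beta_n^2)$.
\end{proof}

\begin{lem}[\textbf{Distance to a Solution}]\label{lem:step}
Fix $x^*\in\X^*$, and put $r_n=\|x^n-x^*\|$ and $\Delta_n=\phi(x^n)-\phi_*$.
For all $n\ge0$,
\begin{equation}\label{eq:step}
\E_nr_{n+1}^2\le r_n^2-2\alpha_n\Delta_n
+K\alpha_n\big(\alpha_n+\delta(x^n,y^n)+|f_n|\,r_n\big).
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:step}]
By nonexpansiveness of $\Pi_\X$ and \eqref{eq:basic},
\[
\E_nr_{n+1}^2\le r_n^2+2\alpha_n\langle h(x^n,y^n,z^n),x^*-x^n\rangle
+K\alpha_n^2 .
\]
Replacing $z^n$ by $D(x^n,y^n)$ changes the inner product by at most
$K|f_n|r_n$. After this replacement, Lemma \ref{lem:sub} bounds it by
$-\Delta_n+\delta(x^n,y^n)$.
\end{proof}

We can now prove the main theorem. We use Doob's theorem that \emph{a
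nonnegative supermartingale converges almost surely to a finite limit}
\cite{Doo53}.

\begin{thm}[\textbf{Pathwise Convergence}]\label{thm:path}
Let Assumption \ref{as:main} hold, and suppose that
\[
\sum_n\alpha_n=\infty,\qquad
\sum_n\Big(\alpha_n^2+\beta_n^2+\frac{\alpha_n^2}{\beta_n}\Big)<\infty,
\qquad\text{and, if }p>1,\quad
\sum_n\Big(\gamma_n^2+\frac{\alpha_n^2+\beta_n^2}{\gamma_n}\Big)<\infty .
\]
Then $x^n$ converges almost surely to a random point of $\X^*$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:path}]
Summing the inequalities of Lemma \ref{lem:track} gives
$\sum_n\E[\beta_ne_n^2+\gamma_nf_n^2]<\infty$. We have
$2\alpha_n|e_n|\le\alpha_n^2/\beta_n+\beta_ne_n^2$, and likewise for $f_n$ and
$\gamma_n$ when $p>1$. Hence the variables
\[
\eta_n=K\alpha_n\big(\alpha_n+|e_n|+|f_n|\big),
\]
with $K$ as in \eqref{eq:step}, are almost surely summable. The products
$\pi_n=\prod_{k<n}(1+\eta_k)$ therefore increase to a finite limit.

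Fix $x^*\in\X^*$. Since $\delta(x^n,y^n)\le|e_n|$ and $r_n\le1+r_n^2$, Lemma
\ref{lem:step} gives
\[
\E_n[1+r_{n+1}^2]\le(1+\eta_n)(1+r_n^2)-2\alpha_n\Delta_n .
\]
As $\pi_{n+1}$ is known at time $n$, the process
\[
\frac{1+r_n^2}{\pi_n}+\sum_{k<n}\frac{2\alpha_k\Delta_k}{\pi_{k+1}}
\]
is a nonnegative supermartingale, and so it converges. Its second term is
nondecreasing, so both terms converge. Thus, almost surely, $\|x^n-x^*\|$
converges and $\sum_n\alpha_n\Delta_n<\infty$. Because $\sum_n\alpha_n=\infty$,
we also get $\liminf_n\Delta_n=0$.

With probability one, these conclusions hold simultaneously for all $x^*$ in a
countable dense subset $\mathcal{Q}$ of $\X^*$. Fix such an outcome. The sequence
$x^n$ is bounded, so some subsequence along which $\Delta_n\to0$ converges to a
point $\bar x\in\X$. By continuity of $\phi$, we have $\bar x\in\X^*$. For
$x^*\in\mathcal{Q}$, the limit of $\|x^n-x^*\|$ must equal $\|\bar x-x^*\|$.
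Hence $\limsup_n\|x^n-\bar x\|\le2\|\bar x-x^*\|$, and the right side can be
made arbitrarily small by the choice of $x^*\in\mathcal{Q}$.
\end{proof}

\subsection{Convergence Rates}

Let $a>0$ and $0<\tau_3<\tau_2<\tau_1\le1$. Take $\alpha_0=\beta_0=\gamma_0=1$
and, for $n\ge1$,
\begin{equation}\label{eq:steps}
\alpha_n=a\,n^{-\tau_1},\qquad\beta_n=n^{-\tau_2},\qquad\gamma_n=n^{-\tau_3}.
\end{equation}
The mean squared tracking errors will decay with the exponent
\[
\lambda=\begin{cases}
\min\{\tau_2,\ 2(\tau_1-\tau_2)\},&p=1,\\
\min\{\tau_3,\ 2(\tau_1-\tau_2),\ 2(\tau_2-\tau_3)\},&p>1.
\end{cases}
\]
Smoothness is used only in the strongly convex case, in the following form.
\begin{description}
\item[C3$'$] The function $y\mapsto\E\,\psi(F_x-y)$ is Lipschitz on $I$,
uniformly in $x\in\X$.
\end{description}
Condition \textbf{C3} of \cite{KP18} requires $y\mapsto\psi(F_x-y)$ to be
uniformly Lipschitz as a map into $\mathcal{L}_Q$, for a suitable $Q\ge1$. It
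therefore implies \textbf{C3$'$}.

\begin{thm}[\textbf{Rates $|$ Convex and Strongly Convex Cases}]
\label{thm:rate}
Let Assumption \ref{as:main} hold, let $x^*\in\X^*$, and use the stepsizes
\eqref{eq:steps}.
\begin{enumerate}
\item[(a)] Suppose that $B=\sup_n\E\|x^n-x^*\|^2$ is finite. Let $\widehat x^n$
be the arithmetic mean of the $x^k$ with $\lfloor n/2\rfloor\le k\le n$. Then
\[
\E\,\phi(\widehat x^n)-\phi_*\le K\,n^{-\min\{1-\tau_1,\ \lambda/2\}},
\qquad n\ge1 .
\]
\item[(b)] Suppose that \textbf{C3$'$} holds, and that
$\phi(x)-\phi_*\ge\sigma\|x-x^*\|^2$ on $\X$ for some $\sigma>0$. Take
$\tau_1=1$ and $a=1/\sigma$. Then
\[
\E\|x^n-x^*\|^2\le K\,n^{-\lambda},\qquad n\ge2 .
\]
\end{enumerate}
Here $K$ may also depend on $a$ and, in (a), on $B$. It does not depend on the
exponents $\tau_i$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
See Section \ref{sec:app} (Appendix).
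\end{proof}

The boundedness hypothesis in (a) and the growth hypothesis in (b) are those
of \cite[Theorems 4--6]{KP18}. There all stepsize exponents are at least $1/2$,
and in that range the bounds compare as follows.

In (a), since $\min\{1-\tau_1,\tau_1-\tau_2\}\le1/4$, our exponent is
$\min\{1-\tau_1,\tau_1-\tau_2\}$ for $p=1$, and
$\min\{1-\tau_1,\tau_1-\tau_2,\tau_2-\tau_3\}$ for $p>1$. The corresponding
exponents in \cite[Theorem 4]{KP18} are
\[
\min\{1-\tau_1,\ \tau_1-\tau_2,\ 2\tau_2-\tau_1\}\quad\text{and}\quad
\min\{1-\tau_1,\ \tau_1-\tau_2,\ 2\tau_3-\tau_1,\ 2\tau_2-\tau_1-\tau_3\}.
\]
These are no larger than ours, because $\tau_2<\tau_1$. For $p>1$, the choice
$(\tau_1,\tau_2,\tau_3)=(5/6,2/3,1/2)$ gives the exponent $1/6$, whereas the
best exponent in \cite{KP18} is $1/8$.

In (b), we have $\lambda=\min\{\tau_2,2-2\tau_2\}$ for $p=1$. For $p>1$ we have
$\lambda=2\min\{1-\tau_2,\tau_2-\tau_3\}$, since this number is at most
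$1-\tau_3\le\tau_3$. These are the exponents of \cite[Theorems 6 and 5]{KP18},
with maxima $2/3$ and $1/2$, respectively.

\begin{rem}[\textbf{Initial Values}]\label{rem:init}
For $p>1$, \cite[Assumption 6]{KP18} also allows $y^0\notin I$ when
$\beta_0=1$. Both theorems cover this case whenever the algorithm is defined,
that is, whenever $z^0>0$ and $z^1>0$ almost surely. Indeed, $y^1\in I$, so
Theorem \ref{thm:path} applies conditionally on the first step. Under
\eqref{eq:steps} we have $\gamma_1=1$, so
$(y^n,z^n)\in I\times[\varepsilon^p,\mathcal{E}^p]$ for $n\ge2$. The proof of
Theorem \ref{thm:rate} uses the recursions only for $n\ge2$, together with
$\E r_2^2<\infty$. This bound is assumed in (a). In (b) it holds because $\phi$
is bounded on $\X$ by \textbf{C4}, so the growth hypothesis makes $\X$ bounded.
\end{rem}

\subsection{Comparison with the Original Proof}

The proof of \cite[Theorem 3]{KP18} draws on a convexity theorem and ten
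lemmas, and refers to \cite{WFL17,YWF19} for its final step. We have kept its
elementary bounds and its two tracking recursions. The following parts are no
longer needed.
\begin{itemize}
\item The differentiability lemma \cite[Lemma 1]{KP18}, with its hypotheses
\textbf{P1} and \textbf{P2} and its interchanges of derivative and expectation.
\item The estimate of the gradient bias caused by $y^n$ in
\cite[Lemma 7]{KP18}, with condition \textbf{C3} and the trade-off between the
two integrability exponents. Lemma \ref{lem:sub} replaces this estimate and the
differentiability lemma, and it also supplies the convexity of $\phi$.
\item The multilevel almost-supermartingale lemma \cite[Lemma 2]{KP18}, quoted
there from \cite{YWF19}. The tracking recursions do not involve $r_n$, so we
sum them beforehand.
\item For the rates, the joint potential with two auxiliary weight sequences
\cite[Lemma 9]{KP18}.
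\end{itemize}

A small example separates the two methods. Take $p=c=1$,
$\R(t)=\max\{t,0\}$, $\X=[-1,1]$ and $F(x,W)=Wx$, where $W=\pm1$ with equal
probabilities. Then $S=0$, and $\phi(x)=|x|/2$ is not differentiable at its
minimizer. For $x>0$ and $y=2x$, the expected direction is $0$, while
$\phi'(x)=1/2$. So the gradient bias stays equal to $1/2$ as the tracking error
$2x$ tends to zero. Theorem \ref{thm:path} nevertheless applies.

\section{Conclusion}\label{sec:conc}

The convergence of the \MSG{} algorithm follows from the nonnegativity of the
weight $\zeta$ in Lemma \ref{lem:sub}. This turns an error in the estimated mean
into an additive error in the subgradient inequality, after which the classical
analysis of the projected subgradient method applies. Smoothness is used only
to make that additive error quadratic, which gives the strongly convex rates.

\section{Appendix: Proofs}\label{sec:app}

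\subsection{A Scalar Recursion}

\begin{lem}[\textbf{Chung-Type Bound}]\label{lem:chung}
Let $0<\tau\le1$, $0\le\lambda\le2/3$ and $C\ge0$. Suppose that nonnegative
numbers $u_n$ satisfy $u_{n+1}\le(1-n^{-\tau})u_n+Cn^{-\tau-\lambda}$ for
$n\ge2$. Then $u_n\le An^{-\lambda}$ for $n\ge2$, where $A=\max\{2u_2,3C\}$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:chung}]
The bound holds for $n=2$. If it holds for $n$, then
\[
u_{n+1}\le An^{-\lambda}\big(1-\tfrac23n^{-\tau}\big)
\le An^{-\lambda}(1-\lambda/n)\le A(n+1)^{-\lambda},
\]
where the last step uses the convexity of $t\mapsto t^{-\lambda}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

We have $3\lambda\le2\tau_2+2(\tau_1-\tau_2)\le2$. The additive terms in Lemma
\ref{lem:track} are at most $Kn^{-\tau_2-\lambda}$ and, for $p>1$,
$Kn^{-\tau_3-\lambda}$. The state at time $2$ does not depend on the exponents.
Lemma \ref{lem:chung} therefore gives
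\begin{equation}\label{eq:trackrate}
\E e_n^2+\E f_n^2\le Kn^{-\lambda},\qquad n\ge2 .
\end{equation}
Write $A_n=\E r_n^2$, which is finite by \eqref{eq:basic}.

\medskip
\noindent\emph{Part (a).} Take expectations in \eqref{eq:step}. Using
$\delta(x^k,y^k)\le|e_k|$, the Cauchy--Schwarz inequality, \eqref{eq:trackrate}
and $\alpha_k\le ak^{-\lambda/2}$, we obtain
\[
2\,\E\Delta_k\le\frac{A_k-A_{k+1}}{\alpha_k}+Kk^{-\lambda/2},\qquad k\ge2 .
\]
Let $n\ge4$ and $m=\lfloor n/2\rfloor$. Since $1/\alpha_k$ increases,
\[
\sum_{k=m}^n\frac{A_k-A_{k+1}}{\alpha_k}
\le\frac{A_m}{\alpha_m}
+\sum_{k=m+1}^nA_k\Big(\frac1{\alpha_k}-\frac1{\alpha_{k-1}}\Big)
\le\frac B{\alpha_n}.
\]
The range $m\le k\le n$ contains at least $n/2$ indices, each at least $n/3$.
Convexity of $\phi$ now gives
$\E\phi(\widehat x^n)-\phi_*\le K(n^{\tau_1-1}+n^{-\lambda/2})$. For $n\le3$,
the claim follows from the Lipschitz continuity of $\phi$ and $B<\infty$.

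\medskip
\noindent\emph{Part (b).} The function $\mu(x,\cdot)$ is Lipschitz on $I$,
uniformly in $x$. For $p=1$ this is \textbf{C3$'$}. For $p>1$ it holds because
$\mu(x,\cdot)$ is a product of two bounded Lipschitz functions. Since
$\beta_0=1$, we have $y^n\in I$ for $n\ge1$, and so
$\delta(x^n,y^n)\le Ke_n^2$. In \eqref{eq:step}, use this bound together with
\[
\Delta_n\ge\sigma r_n^2\qquad\text{and}\qquad
K|f_n|r_n\le\sigma r_n^2+\frac{K^2}{4\sigma}f_n^2 .
\]
With $\alpha_n=1/(\sigma n)$ and \eqref{eq:trackrate}, we get for $n\ge2$
\[
A_{n+1}\le(1-\sigma\alpha_n)A_n+K\alpha_n\big(\alpha_n+\E e_n^2+\E f_n^2\big)
\le\Big(1-\frac1n\Big)A_n+Kn^{-1-\lambda}.
\]
Lemma \ref{lem:chung} with $\tau=1$ gives $A_n\le Kn^{-\lambda}$. \qed

\end{document}
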